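# Transfer from Multiple MDPs with a Nearly Minimax Number of Target Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learning (RL) agent can replace scarce samples from a target task by samples from a mixture of source tasks, but it must spend target samples to learn which mixture to use. In this paper, we determine this cost up to one logarithmic factor. Let $M$ be the number of sources, $H$ the effective horizon, $C$ the concentrability coefficient, $\varepsilon$ the accuracy, and $h=H^3/\varepsilon^2$. The minimax number of target samples is of order $ChM$ when $M\le h$, and of order $Ch^2\log(eM/h)$ when $M>h$. A variant of fitted Q-iteration attains this rate while competing with the transfer error of the best mixture, which improves the guarantees of Lazaric and Restelli. When the sources are known and the target is an exact mixture, the same rate holds without function approximation and with coverage of a single policy.

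## 1 Introduction

Sample transfer enlarges the training set of an RL algorithm with transitions from related Markov decision processes (MDPs). Lazaric and Restelli [10] gave its first finite-sample analysis. Their All-Sample Transfer (AST) algorithm runs fitted Q-iteration (FQI) on a fixed mixture of tasks. Its loss is bounded by an approximation error, an estimation error, and the transfer error of that mixture [10, Theorem 2]. Their Best Average Transfer (BAT) algorithm learns the mixture from $T$ target transitions at each of $S$ state-action pairs. This adds an error of order $(M/S)^{1/4}+T^{-1/2}$ [10, Theorem 3], so their bound asks for about $M\varepsilon^{-6}$ target samples.

Later transfer versions of FQI reweight the source samples [17] or estimate a correction to a source-based reference [7, 13]. Mixtures of given models have been studied online as linear mixture MDPs [14, 23], with bounds polynomial in $M$. Offline, pessimistic maximum likelihood [19] applies when the densities are known and the target belongs to the model class. Its sharp analysis in [21] scales with the bracketing entropy of the class, which is in general of order $M$ for mixtures. This gives an episodic counterpart of the rate $CH^3M/\varepsilon^2$, but no guarantee when the sources outnumber the target samples. In regression, on the other hand, convex aggregation has a second regime in which only $\log M$ matters [11, 18]. Inserting it into the usual analysis of FQI calls for about $C^2H^8\varepsilon^{-4}\log M$ samples per iteration (Remark 3). To our knowledge, the optimal rate for RL was not known in this regime.

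We show that the cost is governed by an *effective number of sources*,
$$
M_\varepsilon=\begin{cases}M,&M\le h,\\ h\log(eM/h),&M>h,\end{cases}\qquad h=\frac{H^3}{\varepsilon^2}. \tag{1}
$$
Our contributions are the following.

- *Algorithmic contribution.* We introduce Betting Mixture Transfer (BMT), a variant of FQI that fits source samples and uses one target transition per iteration to reweight candidate mixtures. We also introduce Pessimistic Mixture Transfer (PMT) for data with partial coverage.
- *Theoretical contribution.* With $ChM_\varepsilon\log(eCh)$ target samples, BMT has loss $O(\varepsilon+H\sqrt C\,(b+\tau))$, where $b$ is the inherent Bellman error and $\tau$ is the smallest transfer error of any mixture. With as many samples, PMT competes with every policy that the data cover. We prove that $\Omega(ChM_\varepsilon)$ samples are necessary in both settings. With many sources, the optimal rate is thus $CH^6\varepsilon^{-4}\log(eM/h)$, up to the factor $\log(eCh)$.

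Section 2 sets up the problem. Sections 3 and 4 present BMT and PMT with their guarantees, Section 5 gives the lower bound, and Section 6 concludes. All proofs are in the appendix.

## 2 Preliminaries

**Notation for MDPs.** The target $\mathcal M_0$ and the sources $\mathcal M_1,\dots,\mathcal M_M$ share a Borel state space $\mathcal X$, a finite action space $\mathcal A$, and a discount factor $\gamma\in(0,1)$. We set $H=1/(1-\gamma)$ and write $z=(x,a)$. Task $m$ has a reward function $R_m$ with values in $[0,1]$, a transition kernel $P_m$, and a Bellman operator
$$\mathcal T_mQ=R_m+\gamma P_mV_Q,\qquad V_Q(x)=\max_aQ(x,a).$$
For a probability vector $\lambda$ on the sources, the *average MDP* has $R_\lambda=\sum_m\lambda_mR_m$, $P_\lambda=\sum_m\lambda_mP_m$, and $\mathcal T_\lambda=\sum_m\lambda_m\mathcal T_m$. The functions $V^*,V^\pi,Q^\pi$ refer to the target. Given an initial distribution $\nu$, we let $J(\pi)=\int V^\pi d\nu$. The symbol $\lesssim$ hides universal constants, and all minimizers are chosen measurably.

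**Notation for function spaces.** Let $\mu$ be a distribution on $\mathcal X\times\mathcal A$, and let $\|\cdot\|_\mu$ and $\|\cdot\|_\nu$ be $L_2$ norms. Let $\mathcal F$ be a $d$-dimensional linear space of bounded functions of $z$ that contains the constants. We write $[f]$ for the truncation of $f$ to $[0,H]$, and $\mathcal Q=\{[f]:f\in\mathcal F\}$. The inherent Bellman error and the best transfer error are
$$
b=\sup_{Q\in\mathcal Q}\inf_{f\in\mathcal F}\|f-\mathcal T_0Q\|_\mu,\qquad
\tau=\min_\lambda\sup_{Q\in\mathcal Q}\|(\mathcal T_0-\mathcal T_\lambda)Q\|_\mu .
$$
Theorem 2 of [10] uses the same transfer error, at a fixed $\lambda$. It writes the supremum in $b$ over $\mathcal F$. We take it over $\mathcal Q$ because the iterates are truncated, both there and here.

**Problem setup.** The learner has the following data.

**Definition 1 (Single Transition Design).** The target sample consists of $N$ independent triples $(Z_t,R_0(Z_t),Y_t)$ with $Z_t\sim\mu$ and $Y_t\sim P_0(\cdot|Z_t)$. The learner may also draw pairs from $\mu$, and may sample a reward and a next state from any source at any pair.

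Unlike BAT, the learner never asks for repeated target transitions at the same pair.

## 3 Betting Mixture Transfer Algorithm

BMT has integer parameters $k,L$ and a real parameter $\ell\ge1$. Throughout, we assume $k\ge72H\ell$. The candidate mixtures are the *types*
$$
\mathcal N=\Big\{n\in\mathbb Z_{\ge0}^M:\sum_mn_m=k\Big\},\qquad D=\log|\mathcal N|=\log\binom{M+k-1}{k}.
$$
A *batch of type $n$ at $z$* contains $n_m$ independent transitions at $z$ from each source $m$. Given $V:\mathcal X\to[0,H]$, a transition from source $m$ to $Y$ yields the backup $R_m(z)+\gamma V(Y)\in[0,H]$. Let $\hat g$ be the mean of the $k$ backups, and let $\hat v$ be $H$ plus their empirical variance (normalized by $k$). The *score* that the batch gives to a prediction $u\in\mathbb R$ is
$$
s(u)=\frac{c_0\,y}{\hat v+H|y|},\qquad y=\operatorname{sign}(\hat g-u)\,(|\hat g-u|-r)_+,\qquad r=3\sqrt{\hat v\ell/k}, \tag{2}
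$$
where $c_0=1/200$. The score vanishes when $u$ is within the sampling error of the batch. It is nonincreasing, bounded by $c_0/H$ in absolute value, and $(c_0/H)$-Lipschitz. Hence the loss $\rho(u)=-\int_{\hat g}^us$ is convex, differentiable, and coercive. A stake $s$ placed on a temporal difference $\xi$ earns
$$G(s,\xi)=s\xi-3s^2(\xi^2+H).$$

> **Input:** space $\mathcal F$, parameters $k,\ell,L$. Set $Q_0=0$ and let $q_1$ be uniform on $\mathcal N$.
>
> **For** $t=1,\dots,N$, computing all backups with $V_{t-1}=V_{Q_{t-1}}$:
>
> 1. For $l=1,\dots,L$, independently draw $z_{t,l}\sim\mu$, a type from $q_t$, and a batch of that type at $z_{t,l}$. Let $\rho_l$ be its loss.
> 2. Compute $f_t\in\arg\min_{f\in\mathcal F}\sum_l\rho_l(f(z_{t,l}))$ and set $Q_t=[f_t]$.
> 3. Draw $k$ transitions from each source at $Z_t$. For each type $n$, let $s_n$ be the score of the batch made of the first $n_m$ transitions of each source $m$.
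> 4. Set $G_t(n)=G\big(s_n(Q_t(Z_t)),\,R_0(Z_t)+\gamma V_{t-1}(Y_t)-Q_t(Z_t)\big)$ and $q_{t+1}(n)\propto q_t(n)(1+G_t(n))$.
>
> **Return** the policy $\hat\pi$ that draws $t$ uniformly at the start of the episode and follows $\pi_t$. The policy $\pi_t$ is greedy for $Q_t,Q_{t-1},\dots,Q_1$ in turn, and arbitrary afterwards.

*Figure 1: The BMT algorithm.*

Several ingredients come from earlier work. Approximating a mixture by $k$ draws is Maurey's method [15], and step 4 is the Prod update [6]. Choosing a prediction against which the current bettors cannot profit is the principle of defensive forecasting [20]. Ignoring small disagreements, so that covariate shift does not amplify them, is due to [1]. Variance weights are used in [23], and non-stationary greedy policies in [16].

### 3.1 Single Iteration Finite-Sample Analysis

We measure Bellman errors relative to the local variance of the target. For $V:\mathcal X\to[0,H]$, a pair $z$, and $u\in[0,H]$, let
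$$
\Delta=R_0(z)+\gamma P_0V(z)-u,\qquad v=H+\gamma^2\operatorname{Var}_{P_0(\cdot|z)}(V),\qquad w=\frac{\Delta^2}{v+H|\Delta|}\le1. \tag{3}
$$
Let $w_t(z)$ be the value of $w$ for $V=V_{t-1}$ and $u=Q_t(z)$. Let $f_t^*$ be an $L_2(\mu)$ projection of $\mathcal T_0Q_{t-1}$ on $\mathcal F$. The empirical approximation error is
$$
\hat b^2=\frac1N\sum_{t=1}^N\hat b_t^2,\qquad \hat b_t^2=\frac1L\sum_{l=1}^L(f_t^*-\mathcal T_0Q_{t-1})^2(z_{t,l}).
$$
It satisfies $\mathbb E\hat b^2\le b^2$.

**Theorem 1.** *Let $\alpha=c_1\ell/k$ with $c_1=2000$. For $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\frac1N\sum_{t=1}^N\int(w_t-\alpha)_+\,d\mu\ \lesssim\ \frac{\hat b^2+\tau^2}{H}+\frac{D+\log(3/\delta)}N+\frac{d\log(3HL)}L+e^{-\ell}.
$$
*The bound also holds in expectation, with $b$ in place of $\hat b$ and $1$ in place of $\log(3/\delta)$.*

**Remark 1 (Analysis of the bound).** The term in $N$ does not involve $d$, and the cost $D$ of learning the mixture is paid once for the whole run. The error $\alpha$ from discretizing the mixtures appears as a pointwise threshold. For this reason, it will not be multiplied by the concentrability coefficient.

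### 3.2 Propagation Finite-Sample Analysis

**Assumption 1.** Let $c(p)$ be the supremum over policies of $\|d\,\mathrm{Law}(x_p,a_p)/d\mu\|_\infty$ in the target, with $x_0\sim\nu$. We assume $(1-\gamma)\sum_{p\ge0}\gamma^pc(p)\le C$. In particular, $C\ge1$.

**Theorem 2.** *Under Assumption 1, with probability at least $1-\delta$, the policy returned by BMT satisfies*
$$
\|V^*-V^{\hat\pi}\|_\nu^2\ \lesssim\ CH^2(\hat b^2+\tau^2)+\frac{H^3\ell}{k}+CH^3\left(\frac{D+\log(3/\delta)}{N}+\frac{d\log(3HL)}L+e^{-\ell}\right).
$$
*The bound also holds in expectation, with the same replacements as in Theorem 1. In particular, let $0<\varepsilon\le H$ and choose*
$$
\ell=\log(eCh),\qquad k=\lceil72h\ell\rceil,\qquad N\ge ChM_\varepsilon\ell, \tag{4}
$$
*and $L\ge Chd\log(3HL)$. Then*
$$
\big(\mathbb E\|V^*-V^{\hat\pi}\|_\nu^2\big)^{1/2}\lesssim\varepsilon+H\sqrt C\,(b+\tau).
$$

**Remark 2 (Comparison with AST and BAT).** The transfer error of a fixed mixture is replaced by its minimum, and neither $b$ nor $\tau$ needs to be known. For fixed $H$ and $C$, the target cost falls from $M\varepsilon^{-6}$ to $\min\{M\varepsilon^{-2},\varepsilon^{-4}\log M\}$, up to logarithms in $1/\varepsilon$.

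The loss in [10] is $\|Q^*-Q^{\hat\pi}\|_{\nu'}$ for a distribution $\nu'$ on pairs. It is at most $\gamma\|V^*-V^{\hat\pi}\|_\nu$ with $\nu=\nu'P_0$. For this $\nu$, Assumption 1 holds with $C=HC'$, where $C'=(1-\gamma)^2\sum_p(p+1)\gamma^pc(p)$ is the second-order coefficient underlying their bound. Our factor $H\sqrt C$ is therefore no larger than their factor $H^{3/2}\sqrt{C'}$.

**Remark 3 (Comparison with convex aggregation).** With $N'$ samples and many sources, least squares over the simplex estimates one backup to accuracy $H(\log M/N')^{1/4}$ in $L_2(\mu)$ [11]. Propagation multiplies this by $H\sqrt C$, even with non-stationary policies. That argument asks for $N'\approx C^2H^8\varepsilon^{-4}\log M$ samples for one iteration. The entire run of BMT uses fewer by a factor of $CH^2$, up to the logarithm $\ell$.

**Remark 4 (Approximation error).** The bound in expectation needs no condition on the Gram matrix. Suppose that $\|f\|_\infty^2\le\kappa_{\mathcal F}\|f\|_\mu^2$ on $\mathcal F$, as follows from Assumption 2 of [10]. Each of the $NL$ summands in $\hat b^2$ is then at most $4\kappa_{\mathcal F}H^2$ and has conditional mean at most $b^2$. Using $e^x\le1+2x$ on $[0,1]$ and Markov's inequality, we get $\hat b^2\le2b^2+4\kappa_{\mathcal F}H^2\log(1/\delta)/(NL)$ with probability at least $1-\delta$.

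**Remark 5 (Source samples and computation).** Our optimality claim concerns target samples. BMT draws $Nk(L+M)$ source transitions, which is polynomial but more than AST draws. It stores $e^D$ weights, so its running time is not polynomial when both $M$ and $h$ grow. Unlike [10], we also require constants in $\mathcal F$ and return a non-stationary policy.

## 4 Pessimistic Mixture Transfer Algorithm

Assumption 1 asks that $\mu$ cover every policy. We now remove this requirement, together with the space $\mathcal F$, when the sources and $\nu$ are known and the target equals an unknown average MDP. We use the pessimistic actor-critic scheme of [22]. The difficulty is to build a family of critics that costs only $D$ to learn.

Let $\eta=\sqrt{\ell/(Hk)}$ and $\varphi(u)=u-\eta u^2$. For a stationary randomized policy $\pi$, write $F(x,\pi)=\sum_a\pi(a|x)F(x,a)$ and $\mathcal T_m^\pi F=R_m+\gamma P_mF(\cdot,\pi)$. Each sequence of sources $\theta=(m_1,\dots,m_k)$ defines a critic by averaging damped iterates:
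$$
F_0=H,\qquad F_j=\tfrac12\big(F_{j-1}+\mathcal T^\pi_{m_j}F_{j-1}\big),\qquad
Q_\theta^\pi=\min\Big\{H,\ \frac1k\sum_{j=0}^{k-1}\varphi(F_j)+5\eta H^2\Big\}. \tag{5}
$$
Below, a distribution in place of an argument denotes the average over that argument.

> **Input:** $k,\ell,C$. Set $c_2=c_0/(4c_1)$, $\beta=c_2\eta/(CH)$, and $K=1+\lceil\eta^{-2}\log|\mathcal A|\rceil$. Let $q_1$ be uniform on $\mathcal N$. Let $p_1$ be the law of a uniformly random ordering $\theta$ of a uniformly random type.
>
> **For** $t=1,\dots,N$:
>
> 1. Start from the uniform policy $\pi^{(1)}$, and compute $\pi^{(2)},\dots,\pi^{(K)}$ by
> $$\pi^{(i+1)}(a|x)\propto\pi^{(i)}(a|x)\exp\Big(\tfrac1H\sqrt{\tfrac{8\log|\mathcal A|}K}\sum_\theta p_t(\theta)\,\varphi\big(Q_\theta^{\pi^{(i)}}(x,a)\big)\Big).$$
> Draw $\pi_t$ uniformly among these $K$ policies.
> 2. Draw batches at $Z_t$ as in BMT. For each $\theta$, set $V=Q_\theta^{\pi_t}(\cdot,\pi_t)$, $u=Q_\theta^{\pi_t}(Z_t)$, and $J_t(\theta)=\int Vd\nu$. With scores computed from this $V$, set
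> $$G_t(\theta,n)=G\big(s_n(u)_+,\ R_0(Z_t)+\gamma V(Y_t)-u\big).$$
> 3. Update $q_{t+1}(n)\propto q_t(n)\big(1+G_t(p_t,n)\big)$ and $p_{t+1}(\theta)\propto p_t(\theta)\big(1-G_t(\theta,q_t)-\beta J_t(\theta)\big)$.
>
> **Return** the uniform mixture $\hat\pi$ of $\pi_1,\dots,\pi_N$.

*Figure 2: The PMT algorithm.*

**Theorem 3.** *Suppose that $(R_0,P_0)=(R_\lambda,P_\lambda)$ for some $\lambda$. Let $C\ge1$ and $0<\varepsilon\le H$, and run PMT with the parameters (4). Let $\pi^\circ$ be any policy whose occupancy $d^\circ=(1-\gamma)\sum_p\gamma^p\mathrm{Law}(x_p,a_p)$ in the target satisfies $d^\circ\le C\mu$. Then*
$$J(\pi^\circ)-\mathbb EJ(\hat\pi)\lesssim\varepsilon.$$

**Remark 6 (Comparison to likelihood methods).** For $M\le h$, this is the rate that the likelihood analysis of [21] gives in the episodic setting. For $M>h$, it replaces $M$ by $h\log(eM/h)$. The sample size depends on neither $\mathcal X$ nor $\mathcal A$. Like BMT, PMT is not computationally efficient.

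## 5 Lower Bound

**Theorem 4.** *There is a universal $c>0$ with the following property. Let $M\ge2$, $\gamma\ge1/2$, $C\ge4$, and $0<\varepsilon\le H/256$. There exist $M$ finite source MDPs with two actions, distributions $\mu,\nu$, a space $\mathcal F$, and a family of targets such that:*

1. *every target is an average MDP, with $b=\tau=0$ and $c(p)\le C$ for all $p$;*
2. *any algorithm with $N\le c\,ChM_\varepsilon$ target samples has $\mathbb E\int(V^*-V^{\hat\pi})\,d\nu\ge2\varepsilon$ on some target.*

*This holds even if the algorithm knows the sources, the rewards, $\mu$ and $\nu$, and may return a randomized, history-dependent policy.*

**Remark 7 (Minimax rate).** Rescaling $\varepsilon$ by a constant changes $hM_\varepsilon$ by at most a constant factor. In the range of Theorem 4, the least number $N^*$ of target samples that guarantees expected loss $\varepsilon$ therefore satisfies
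$$ChM_\varepsilon\ \lesssim\ N^*\ \lesssim\ ChM_\varepsilon\log(eCh).$$
This holds both for the setting of Section 3 with $b=\tau=0$ and for the setting of Section 4. The worst case is taken over all dimensions $d$. The hard instances have $d=O(M_\varepsilon)$.

## 6 Conclusions

We determined, up to one logarithm, how many target samples are needed to transfer from a mixture of $M$ MDPs. The cost grows linearly in $M$ until $M$ reaches $H^3/\varepsilon^2$, and logarithmically afterwards. It is linear in the concentrability coefficient in both regimes. Three questions remain open.

- *Efficient transfer.* Can the many-source rate be attained in polynomial time?
- *Limited source samples.* What is the smallest source budget compatible with the optimal target budget?
- *The last logarithm.* Is the factor $\log(eCh)$ necessary?

## A Additional Notation

Let $\psi(s,\xi)=s^2(\xi^2+H)$, so that $G=s\xi-3\psi$, and let $G^-=s\xi-5\psi$. We only use these functions for $|s|\le c_0/H$ and $|\xi|\le H$. There $\psi\le2c_0^2$ and $|s\xi|\le\sqrt\psi$, so $|G|,|G^-|\le0.01$ and $G^2\le1.05\psi$. Consequently,
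$$
\frac1{1+G}\le1-G^-,\qquad G-G^2\ge G^-,\qquad G+2G^2\le s\xi. \tag{6}
$$
We write $w^+$ for $w$ with $\Delta$ replaced by $\Delta_+$.

In Appendix B, $\lambda$ is a mixture attaining $\tau$. In Appendix C, it is the mixture equal to the target. We let $q^*$ be the multinomial law with parameters $(k,\lambda)$ on $\mathcal N$. Given $V:\mathcal X\to[0,H]$, we set $g_0=R_0+\gamma P_0V$, $g_\lambda=R_\lambda+\gamma P_\lambda V$, and
$$
\zeta=|g_\lambda-g_0|+2\gamma|(P_\lambda-P_0)V|+\frac\gamma H|(P_\lambda-P_0)V^2|.
$$
At every pair, $\gamma^2|\operatorname{Var}_{P_\lambda}V-\operatorname{Var}_{P_0}V|\le H\zeta$.

## B Analysis of BMT

### B.1 Proof of Theorem 1

Although the transfer error compares only means, it also controls second moments.

**Lemma 1.** *If $V=V_Q$ with $Q\in\mathcal Q$, then $\|\zeta\|_\mu\le7\tau$.*

*Proof.* Since $0\in\mathcal Q$, we have $\|R_\lambda-R_0\|_\mu\le\tau$. Hence $\gamma\|(P_\lambda-P_0)V_{Q'}\|_\mu\le2\tau$ for every $Q'\in\mathcal Q$.

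Write $Q=[f]$. For $u\in[0,H)$, the function $Q_u=[H(f-u)/(H-u)]$ is in $\mathcal Q$, because $\mathcal F$ contains the constants. It satisfies $V_{Q_u}=H(V-u)_+/(H-u)$. Therefore
$$V^2=2\int_0^H(V-u)_+\,du=\int_0^H2(1-u/H)\,V_{Q_u}\,du.$$
The weights integrate to $H$, so Minkowski's inequality gives $\gamma\|(P_\lambda-P_0)V^2\|_\mu\le2H\tau$. The three terms of $\zeta$ thus have norms at most $\tau$, $4\tau$, and $2\tau$. ∎

Next, a type drawn from $q^*$ profits from any error above the threshold.

**Lemma 2.** *Fix $V:\mathcal X\to[0,H]$, a pair $z$, and $u\in[0,H]$. Let $s=s(u)$ be the score of a batch at $z$ whose type is drawn from $q^*$. Let $\xi=R_0(z)+\gamma V(Y)-u$ for an independent $Y\sim P_0(\cdot|z)$. With $c_2=c_0/(4c_1)$,*
$$\mathbb E\,G^-(s,\xi)\ge c_2(w-\alpha)_+-\zeta^2/H-8e^{-\ell}.$$
*If $\zeta=0$, the same inequality holds with $s_+$ and $w^+$ in place of $s$ and $w$.*

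*Proof.* *Concentration.* Up to their order, the backups are distributed as $k$ independent variables in $[0,H]$ with mean $g_\lambda$. Call their variance $\sigma^2$, and let $v_\lambda=H+\sigma^2$. Let $\tilde\sigma^2$ be their mean squared deviation from $g_\lambda$. By Bernstein's inequality and $k\ge72H\ell$, with probability at least $1-4e^{-\ell}$,
$$
|\hat g-g_\lambda|\le\sqrt{\frac{2\sigma^2\ell}k}+\frac{H\ell}k\le2\sqrt{\frac{v_\lambda\ell}k},\qquad
|\tilde\sigma^2-\sigma^2|\le\sqrt{\frac{2H^2\sigma^2\ell}k}+\frac{H^2\ell}k\le\frac{v_\lambda}{10}.
$$
We work on this event. Since $\hat v=H+\tilde\sigma^2-(\hat g-g_\lambda)^2$, we have $v_\lambda/2\le\hat v\le2v_\lambda$, and so $|\hat g-g_0|\le r+\zeta$.

The reward in a backup has variance at most $1/4$. Each of $\sigma^2$ and $\gamma^2\operatorname{Var}_{P_\lambda}V$ is therefore at most twice the other plus $1/2$. It follows that
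$$\hat v\le4(v+H\zeta),\qquad v\le4(\hat v+H\zeta). \tag{7}$$

*Expected gain.* Take $y$ from (2), and set $A=\hat v+H|y|\ge H$ and $\omega=y^2/A$. Then
$$
y\Delta\ge y^2-|y|\zeta,\qquad|\Delta|\le|y|+2r+\zeta,\qquad\frac{|y|\zeta}A\le\frac12\Big(\omega+\frac{\zeta^2}H\Big). \tag{8}
$$
In particular, $s\Delta\ge c_0(\omega-\zeta^2/H)/2$.

Since $|\Delta|\le H$, we have $\Delta^2\le H(|y|+\zeta)+2r|\Delta|$, and hence $\Delta^2\le2H(|y|+\zeta)+4r^2$. Together with $r^2\le\hat v/8$ and (7), this gives $v+\Delta^2\le6(A+H\zeta)$. Using $H|y|\le A$, we obtain
$$s^2(v+\Delta^2)\le6c_0^2\big(\omega+|y|\zeta/A\big)\le9c_0^2\big(\omega+\zeta^2/H\big).$$
As $45c_0\le1/4$,
$$\mathbb E_YG^-(s,\xi)=s\Delta-5s^2(v+\Delta^2)\ge c_0\omega/4-c_0\zeta^2/H. \tag{9}$$

*Comparison with $w$.* Let $\Omega=\omega+\ell/k+\zeta^2/H$. The identity $y^2=\omega(\hat v+H|y|)$ gives $|y|\le\sqrt{\hat v\Omega}+H\Omega$. Also $r\le3\sqrt{\hat v\Omega}$ and $\zeta\le\sqrt{v\Omega}$. By (7),
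$$\sqrt{\hat v\Omega}\le2\sqrt{v\Omega}+\zeta+H\Omega\le3\sqrt{v\Omega}+H\Omega.$$
Thus (8) yields $|\Delta|\le22\sqrt{v\Omega}+8H\Omega$. Either $|\Delta|\le44\sqrt{v\Omega}$ or $|\Delta|\le16H\Omega$, and in both cases $w\le c_1\Omega$. Hence $(w-\alpha)_+\le c_1(\omega+\zeta^2/H)$, and the right side of (9) is at least $c_2(w-\alpha)_+-\zeta^2/H$.

Outside the concentration event, we use $G^-\ge-1$ and $c_2w\le1$. This costs at most $8e^{-\ell}$ and proves the first claim.

If $\zeta=0$, then $y\Delta\ge y^2$ on the event. When $\Delta>0$, we have $(s_+,w^+)=(s,w)$. When $\Delta\le0$, we have $s_+=w^+=0$. The second claim follows. ∎

The current distribution $q_t$, in contrast, can gain little against $Q_t$. Let $\mathbb E_t$ be the expectation given everything up to step 2 of iteration $t$. Set $\Gamma_t=\mathbb E_t\sum_nq_t(n)G_t(n)$ and $d'=2+d\log(3HL^2)$.

**Lemma 3.** *We have $\Gamma_t\le\hat b_t^2/(4H)+X_t$, for a variable $X_t$ determined by the draws up to step 1 of iteration $t$ and satisfying $\mathbb E[e^{LX_t/2}\mid\text{iterations }1,\dots,t-1]\le e^{d'}$.*

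*Proof.* Condition on the earlier iterations, and let $g_0=\mathcal T_0Q_{t-1}$. An observation $o$ in step 1 consists of a pair $z$ and a score function $s$. For $Q\in\mathcal Q$, define
$$\chi_Q(o)=s(Q(z))\,(g_0-Q)(z),\qquad\psi_Q(o)=\psi\big(s(Q(z)),(g_0-Q)(z)\big).$$
Write $\mathsf P$ for the mean over a fresh observation and $\mathsf P_L$ for the empirical mean. The pair $Z_t$, with a batch whose type is drawn from $q_t$, is a fresh observation. The target noise only increases the mean of $\psi$. Hence $\Gamma_t\le\mathsf P(\chi_{Q_t}-3\psi_{Q_t})$.

*Empirical gain.* First-order optimality gives $\mathsf P_L[s(f_t)(f_t^*-f_t)]=0$. Therefore
$$
\mathsf P_L\big[s(f_t)(g_0-f_t)-Hs(f_t)^2\big]=\mathsf P_L\big[s(f_t)(g_0-f_t^*)-Hs(f_t)^2\big]\le\frac{\hat b_t^2}{4H}.
$$
Truncating $u$ does not increase $s(u)(g_0-u)-Hs(u)^2$. Indeed, for $u>H$ we have $s(u)\le s(H)\le0$ and $g_0\le H$. The value at $u$ minus the value at $H$ is then at least
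$$|s(u)|(u-H)-2H|s(u)|\,|s(u)-s(H)|\ge(1-2c_0)|s(u)|(u-H)\ge0.$$
The case $u<0$ is symmetric. We conclude that $\mathsf P_L(\chi_{Q_t}-\psi_{Q_t})\le\hat b_t^2/(4H)$.

*Uniform deviation.* It remains to bound
$$X_t=\sup_{Q\in\mathcal Q}\big\{\mathsf P(\chi_Q-3\psi_Q)-\mathsf P_L(\chi_Q-\psi_Q)\big\}.$$
We use symmetrization as in [9, Chapter 11]. Let $\tilde\chi_Q=\chi_Q-2\psi_Q$, so that $\tilde\chi_Q^2\le2\psi_Q$. With an independent copy $(o'_l)$ of the sample and independent uniform signs $\epsilon_l$, Jensen's inequality gives
$$
\mathbb Ee^{LX_t/2}\le\mathbb E\sup_Q\exp\Big(\frac12\sum_l\big[\epsilon_l(\tilde\chi_Q(o'_l)-\tilde\chi_Q(o_l))-\psi_Q(o_l)-\psi_Q(o_l')\big]\Big).
$$
For fixed $Q$, the mean of the exponential over the signs is at most $1$, because $\cosh x\le e^{x^2/2}$.

Fix the $2L$ observations. Group the functions $f\in\mathcal F$ according to the indicators $\mathbf 1\{f(z)\ge j/L\}$ at these points, for integers $1\le j\le HL$. Subgraphs of a $d$-dimensional linear space have VC dimension at most $d$, so Sauer's lemma leaves at most $(3HL^2)^d$ groups. Within a group, the truncations differ by at most $1/L$ at each point. Both $\tilde\chi_Q$ and $\psi_Q$ are $1$-Lipschitz in $Q(z)$, so the exponent varies by at most $2$. Summing over one representative per group gives $\mathbb Ee^{LX_t/2}\le e^2(3HL^2)^d$. ∎

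*Proof of Theorem 1.* Define the average wealth
$$W_t=\frac1{|\mathcal N|}\sum_n\prod_{i\le t}(1+G_i(n)).$$
Then $W_t/W_{t-1}=1+\sum_nq_t(n)G_t(n)$, so $\mathbb E_t[W_t/W_{t-1}]\le e^{\Gamma_t}$.

Let $I_t=\sum_nq^*(n)\log(1+G_t(n))$. Keeping only the largest term of $W_N$ shows that $\log W_N\ge\sum_tI_t-D$. By Jensen's inequality, (6), and Lemmas 1 and 2,
$$
\mathbb E_te^{-I_t}\le1-B_t\le e^{-B_t},\qquad B_t=c_2\int(w_t-\alpha)_+d\mu-\frac{49\tau^2}H-8e^{-\ell}.
$$
Iterated conditioning now shows that each of
$$\Xi_1=\log W_N-\sum_t\Gamma_t,\qquad\Xi_2=\sum_t(B_t-I_t),\qquad\Xi_3=\sum_t(LX_t/2-d')$$
satisfies $\mathbb Ee^{\Xi_i}\le1$. By Lemma 3,
$$\sum_tB_t\le D+\Xi_1+\Xi_2+\frac{N\hat b^2}{4H}+\frac2L(Nd'+\Xi_3).$$
With probability at least $1-\delta$, all three $\Xi_i$ are at most $\log(3/\delta)$. Each also has nonpositive expectation. Dividing by $c_2N$ proves both claims. ∎

### B.2 Proof of Theorem 2

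The next lemma plays the role of the total variance argument of [3]. A quadratic change of the values absorbs the variance at each step.

**Lemma 4.** *Let $0<\eta\le1/(4H)$ and $\varphi_\pm(u)=u\pm\eta u^2$. In the notation of (3),*
$$R_0(z)+\gamma P_0\varphi_-(V)(z)\le\varphi_-(u)+4\eta H+w^+/\eta,$$
$$R_0(z)+\gamma P_0\varphi_+(V)(z)\ge\varphi_+(u)-4\eta H-w/\eta.$$

*Proof.* For $R\in[0,1]$ and $u'\in[0,H]$, expanding the square gives
$$|\varphi_\pm(R+\gamma u')-R-\gamma\varphi_\pm(u')|\le3\eta H. \tag{10}$$
For $Y\sim P_0(\cdot|z)$,
$$\mathbb E\,\varphi_\pm(R_0(z)+\gamma V(Y))=\varphi_\pm(u+\Delta)\pm\eta(v-H).$$
On $[0,H]$, both functions are increasing with slope at most $3/2$. Finally, $\Delta^2=w(v+H|\Delta|)$ implies
$$|\Delta|\le\sqrt{vw}+Hw\le\frac23\eta v+\frac{3w}{8\eta}+\frac w{4\eta}\le\frac23\Big(\eta v+\frac w\eta\Big),$$
and the same holds for $\Delta_+$ and $w^+$. When these facts are combined, the terms $\eta v$ cancel and the two inequalities follow. ∎

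*Proof of Theorem 2.* Fix $t$ and an initial state $x$. For a policy $\pi$, let
$$U_t^\pi(x)=\mathbb E^\pi_x\sum_{p<t}\gamma^pw_{t-p}(x_p,a_p).$$
Apply Lemma 4 at time $p$ with $V=V_{t-p-1}$ and $u=Q_{t-p}(x_p,a_p)$. We have $u\le V_{t-p}(x_p)$, with equality under $\pi_t$. Sum the first inequality along an optimal policy $\pi^*$ and the second along $\pi_t$, with weights $\gamma^p$. Since $V_0=0$ and the rewards lie in $[0,1]$,
$$V^*(x)\le V_t(x)+4\eta H^2+U_t^{\pi^*}(x)/\eta+\gamma^tH,$$
$$V^{\pi_t}(x)\ge V_t(x)-4\eta H^2-U_t^{\pi_t}(x)/\eta.$$
Let $U_t=U_t^{\pi^*}+U_t^{\pi_t}$. If $0<U_t(x)\le1$, take $\eta=\sqrt{U_t(x)}/(4H)$. If $U_t(x)=0$, let $\eta\to0$. If $U_t(x)>1$, bound the loss by $H$. In all cases,
$$V^*(x)-V^{\pi_t}(x)\le6H\sqrt{U_t(x)}+\gamma^tH.$$
Since $w\le\alpha+(w-\alpha)_+$,
$$\int U_t\,d\nu\le2H\alpha+2\sum_{p<t}\gamma^pc(p)\int(w_{t-p}-\alpha)_+d\mu.$$
We square the loss, average over $t$, and use Jensen's inequality and Assumption 1:
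$$
\|V^*-V^{\hat\pi}\|_\nu^2\le144H^3\Big(\alpha+\frac CN\sum_t\int(w_t-\alpha)_+d\mu\Big)+\frac{2H^3}N.
$$
Theorem 1 now gives the general bounds.

For the parameters (4), both $\ell/k$ and $Ce^{-\ell}$ are at most $1/h$. If $M\le h$, then $D\le(M-1)\log(k+1)\lesssim M\ell$. If $M>h$, then $D\le k\log(e(M+k)/k)\lesssim h\ell\log(eM/h)$. Thus
$$D+1\lesssim M_\varepsilon\ell, \tag{11}$$
and each statistical term is $O(H^3/h)=O(\varepsilon^2)$. ∎

## C Analysis of PMT

Here $\zeta=0$, $\eta\le1/(8H)$, $\varphi=\varphi_-$, and $\alpha=c_1\eta^2H$. Let $p^*=\lambda^{\otimes k}$. Both $p^*$ and $p_1$ are uniform on the sequences of each type. Hence $p^*\le|\mathcal N|p_1$ and $\mathrm{KL}(p^*\|p_1)\le D$. Likewise, $\mathrm{KL}(q^*\|q_1)\le D$.

**Lemma 5.** *Fix a stationary policy $\pi$ and a pair $z$, and draw $\theta\sim p^*$. Then*
$$\mathbb E\,Q_\theta^\pi(z)\le Q^\pi(z)+7\eta H^2,\qquad\mathbb P\big(\mathcal T_0^\pi Q_\theta^\pi(z)>Q_\theta^\pi(z)\big)\le e^{-\ell}.$$

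*Proof.* The means $\mathbb EF_j$ are iterates of $F\mapsto(F+\mathcal T_0^\pi F)/2$. This map is a $(1+\gamma)/2$-contraction with fixed point $Q^\pi$. Thus $\sum_j\|\mathbb EF_j-Q^\pi\|_\infty\le2H^2$. Since $\varphi(u)\le u$ and $1/k\le\eta$, the first claim follows.

For the second claim, note that all $F_j$ take values in $[0,H]$, and let
$$A_j=\frac\eta2\Big(\varphi\big(\mathcal T_{m_j}^\pi F_{j-1}(z)\big)-\varphi\big(F_{j-1}(z)\big)\Big)\in[-\tfrac12,\tfrac12].$$
The function $\varphi$ is $1$-Lipschitz on $[0,H]$ and satisfies
$$\varphi\Big(\frac{u+u'}2\Big)-\varphi(u)=\frac{\varphi(u')-\varphi(u)}2+\frac\eta4(u'-u)^2.$$
Hence $A_j+A_j^2\le\eta\big(\varphi(F_j(z))-\varphi(F_{j-1}(z))\big)$. As $F_0=H$, summing gives $\sum_j(A_j+A_j^2)\le0$.

Let $\bar A_j=\mathbb E[A_j\mid m_1,\dots,m_{j-1}]$. The inequality $e^{-x-x^2}\le1-x$ for $x\le1/2$ gives $\mathbb E\exp\sum_j(\bar A_j-A_j-A_j^2)\le1$. Therefore $\sum_j\bar A_j\le\ell$ with probability at least $1-e^{-\ell}$. On the other hand, concavity of $\varphi$ and (10) give
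$$\frac2\eta\bar A_j\ge\mathcal T_0^\pi\varphi(F_{j-1})(z)-\varphi(F_{j-1}(z))-3\eta H.$$
With the same probability, the average $\Phi=\frac1k\sum_{j<k}\varphi(F_j)$ thus satisfies
$$\mathcal T_0^\pi\Phi(z)-\Phi(z)\le3\eta H+\frac{2\ell}{\eta k}=5\eta H.$$
By monotonicity and $1+\gamma H=H$,
$$\mathcal T_0^\pi Q_\theta^\pi(z)\le\min\{H,\ \Phi(z)+5\eta H+5\gamma\eta H^2\}=Q_\theta^\pi(z).\qquad∎$$

### C.1 Proof of Theorem 3

We use the Prod inequality [6]. If $p_{t+1}\propto p_t(1+x_t)$ with $|x_t|\le1/2$, then for every distribution $p$,
$$\sum_t\mathbb E_{p_t}x_t\ge\sum_t\mathbb E_p[x_t-x_t^2]-\mathrm{KL}(p\|p_1). \tag{12}$$
Indeed, $\log\mathbb E_{p_1}\prod_t(1+x_t)$ lies between the two sides.

Let $w^+_{t,\theta}(z)$ be $w^+$ for $V=Q_\theta^{\pi_t}(\cdot,\pi_t)$ and $u=Q_\theta^{\pi_t}(z)$. Define
$$E_t=\sum_\theta p_t(\theta)\int(w_{t,\theta}^+-\alpha)_+d\mu.$$
The target transition and the batches of iteration $t$ are independent of $(p_t,q_t,\pi_t)$.

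*Types.* Apply (12) to $q_t$ with comparator $q^*$. Jensen's inequality, (6), and the one-sided part of Lemma 2 give
$$\mathbb E\sum_tG_t(p_t,q_t)\ge c_2\,\mathbb E\sum_tE_t-8Ne^{-\ell}-D.$$

*Critics.* Apply (12) to $p_t$ with comparator $p^*$:
$$
\sum_t\big[G_t(p_t,q_t)+\beta J_t(p_t)\big]\le\sum_t\Big[\mathbb E_{p^*\otimes q_t}(G_t+2G_t^2)+\beta J_t(p^*)+2\beta^2H^2\Big]+D.
$$
By (6), the mean of $G_t+2G_t^2$ over $Y_t$ is at most $s_+\Delta\le\mathbf 1\{\Delta>0\}$. By Lemma 5, the $p^*$-average of this indicator is at most $e^{-\ell}$, and $J_t(p^*)\le J(\pi_t)+7\eta H^2$. We combine the two displays and use $c_2/\beta=CH/\eta$ and $\beta\le\eta$:
$$
\frac1N\,\mathbb E\sum_t\Big[J_t(p_t)-J(\pi_t)+\frac{CH}\eta E_t\Big]\le9\eta H^2+\frac1\beta\Big(\frac{2D}N+9e^{-\ell}\Big). \tag{13}
$$

*Policies.* Fix $t$ and $\theta$, and write $Q=Q_\theta^{\pi_t}$ and $V=Q(\cdot,\pi_t)$. Integrate the first inequality of Lemma 4 against $Hd^\circ$. The occupancy satisfies
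$$H\,\mathbb E_{d^\circ}\big[\varphi(V)-\gamma P_0\varphi(V)\big]=\int\varphi(V)\,d\nu\le J_t(\theta).$$
Since $d^\circ\le C\mu$, we obtain
$$
J(\pi^\circ)\le J_t(\theta)+H\,\mathbb E_{d^\circ}\big[\varphi(Q(x,a))-\varphi(V(x))\big]+(4+c_1)\eta H^2+\frac{CH}\eta\int(w^+_{t,\theta}-\alpha)_+d\mu.
$$
By concavity, $\varphi(V(x))\ge\sum_{a'}\pi_t(a'|x)\varphi(Q(x,a'))$. Now average over $\theta\sim p_t$ and over the choice of $\pi_t$. At each state, the bracket is then at most the average regret of the exponential weights in step 1. For arbitrary gains in $[0,H]$, this regret is at most $H\sqrt{\log|\mathcal A|/(2K)}\le\eta H$ [5, Theorem 2.2]. Hence
$$J(\pi^\circ)\le\mathbb E\Big[J_t(p_t)+\frac{CH}\eta E_t\Big]+(5+c_1)\eta H^2.$$
Averaging over $t$ and using (13) gives
$$J(\pi^\circ)-\mathbb EJ(\hat\pi)\lesssim\eta H^2+\frac{CH}\eta\Big(\frac DN+e^{-\ell}\Big).$$
Under (4), $\eta$ is of order $\varepsilon/H^2$, and $D/N+e^{-\ell}\lesssim1/(Ch)$ by (11). Both terms are therefore $O(\varepsilon)$. ∎

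## D Analysis of the Lower Bound

We need a small set of sign vectors whose convex hull contains a cube. Results of this kind are known for random polytopes [8, 12]. We include a short proof of the form we use.

**Lemma 6.** *There is a universal $c_3$ such that, for every integer $S\ge1$ and $0<\kappa\le1/2$, the cube $[-\kappa,\kappa]^S$ lies in the convex hull of at most $c_3Se^{2\kappa^2S}$ vectors of $\{\pm1\}^S$.*

*Proof.* For $y\neq0$, let $A_y=\{\xi\in\{\pm1\}^S:\langle\xi,y\rangle\ge\kappa\|y\|_1\}$. Give $\xi$ independent coordinates with means $\kappa\operatorname{sign}(y_i)$, where $\operatorname{sign}(0)=1$. Then $X=\langle\xi,y\rangle-\kappa\|y\|_1$ is centered. Each coordinate has kurtosis $(1+3\kappa^2)/(1-\kappa^2)\le3$, so $\mathbb EX^4\le3(\mathbb EX^2)^2$. Hölder's inequality gives $\mathbb EX_+=\frac12\mathbb E|X|\ge\sqrt{\mathbb EX^2/12}$. By Cauchy–Schwarz, $A_y$ has probability at least $1/12$.

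The density of this law with respect to the uniform law has second moment $(1+\kappa^2)^S$. By Cauchy–Schwarz again, $A_y$ has uniform measure at least $\epsilon_0=e^{-\kappa^2S}/144$.

For a class of VC dimension $d_0$, the $\epsilon$-net theorem [4] provides $O((d_0/\epsilon_0)\log(1/\epsilon_0))$ points meeting every member of measure at least $\epsilon_0$. Half-spaces have VC dimension $S+1$, so $O(Se^{2\kappa^2S})$ sign vectors meet every $A_y$. The support function of their convex hull is at least $\kappa\|y\|_1$, which is the support function of the cube. ∎

### D.1 Proof of Theorem 4

Set $\varrho=1/(2H)$ and $\kappa=128\varepsilon/H\le1/2$, so that $\kappa^2=128^2H/h$.

*Targets.* We use the self-loop construction of [3]. There are $S$ states $x_1,\dots,x_S$ with reward $1$, and an absorbing state $\bot$ with reward $0$. From $x_i$, the process either stays or exits to $\bot$. In the target indexed by $\sigma\in\{\pm1\}^S$, action $0$ exits with probability $\varrho$ and action $1$ with probability $\varrho(1+\kappa\sigma_i)$.

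Let $\nu$ be uniform on the $x_i$. Let $\mu$ give mass $1/(SC)$ to each pair $(x_i,a)$, and split the rest equally between the two actions at $\bot$. Since $C\ge4$, we have $c(p)\le C$ for all $p$. Let $\mathcal F$ contain all functions, so that $b=0$.

*Sources.* Split the states $x_i$ into $B\le H$ blocks of size $S_0$. Create one source for each block and each sign vector $\xi$ given by Lemma 6 in dimension $S_0$. In this source, action $1$ exits with probability $\varrho B(1+\xi_i)\le1$ at the states of that block, and with probability $0$ at the other states. Everything else is as in the targets.

Give each block total weight $1/B$. Within a block, choose relative weights under which the mean of $\xi$ is the restriction of $\kappa\sigma$. The resulting average MDP is the target $\sigma$, so $\tau=0$.

We next show that $M$ sources allow $S\ge S^*/2$, where $S^*=c_4M_\varepsilon$ and $c_4$ is a small universal constant. If $S^*<1$, take $B=S_0=1$ and the two vectors $\pm1$. Otherwise, take
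$$B=\min\{\lfloor H\rfloor,\lfloor S^*\rfloor\},\qquad S_0=\lfloor S^*/B\rfloor.$$
Then $S^*/2\le S\le S^*$ and $S_0\le\max\{1,2S^*/H\}$. For small $c_4$, this gives $2\kappa^2S_0\le\frac12+M_\varepsilon/(2h)$.

Moreover, $M_\varepsilon e^{M_\varepsilon/(2h)}\le eM$. This is immediate for $M\le h$, and follows from $\log x\le\sqrt x$ at $x=eM/h$ otherwise. The number of sources is therefore at most $c_3c_4e^{3/2}M$, which is at most $M$ for small $c_4$. We repeat sources to obtain exactly $M$.

*Loss of a policy.* At $x_i$, the optimal action is determined by $\sigma_i$, and $V^*(x_i)\ge H/2$. The other action has gap $\gamma\varrho\kappa V^*(x_i)\ge\kappa/8$.

Let $(a_p)_{p\ge0}$ be the actions that $\hat\pi$ would take if it started at $x_i$ and never left. Given the data, their law does not depend on $\sigma$. All target exit probabilities are at most $1/H$. Given these actions, the process is therefore still at $x_i$ at time $p$ with probability at least $\gamma^p$. The loss is the expected discounted sum of the gaps, so
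$$
\mathbb E_\sigma\big[V^*(x_i)-V^{\hat\pi}(x_i)\big]\ge\frac\kappa8\sum_{p\ge0}\gamma^{2p}\,\mathbb P_\sigma(a_p\text{ is not optimal}). \tag{14}
$$

*Testing.* We conclude by Assouad's method [2]. Let $\sigma$ and $\sigma'$ differ only at $i$. Their samples differ in law only at the pair $(x_i,1)$, where both exit indicators have variance at least $\varrho/4$. Bounding the Bernoulli divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma'})\le\frac N{SC}\cdot\frac{(2\varrho\kappa)^2}{\varrho/4}=\frac{8\cdot128^2N}{ChS}.$$
For $N\le c\,ChM_\varepsilon$ with $c$ small, this is at most $1/2$. By Pinsker's inequality, the total variation distance is then at most $1/2$.

The two targets have opposite optimal actions at $x_i$, so their error probabilities in (14) sum to at least $1/2$. Average over $\sigma$ and $i$, and use $\sum_p\gamma^{2p}\ge H/2$. The mean loss is at least
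$$\frac\kappa8\cdot\frac H2\cdot\frac14=2\varepsilon,$$
and so some target has expected loss at least $2\varepsilon$. ∎
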